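\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bm}{\mathbf{m}}

\title[Green Technology Adoption In and Out of the Steady State]{Green Technology Adoption with Endogenous Carbon Price: Sharp Conditions for a Unique Steady State and a Criterion for Global Convergence}
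\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper strengthens the equilibrium theorem of Dammann and Ferrari for an industry with free entry, irreversible green investment and an emission cap. We first drop their single-crossing assumption and allow general technology shocks. Under integrability and continuity conditions, we give a necessary and sufficient condition for a unique stationary equilibrium. We then drop stationarity. If profits obey Hotelling's lemma and a high enough carbon price deters entry, an equilibrium exists from every integrable initial distribution of firms, and its price path is unique. Suppose further that the cap is eventually constant and binds in the steady state, that the expected emissions of entering cohorts decline exponentially with age under all undominated investment rules, and that incumbents satisfy a growth bound. Then the price reaches its stationary value in finite time. If the stationary equilibrium is unique, the distribution of firms converges to it exponentially fast. We verify the decline condition and the growth bound for the base case of their Brownian model.
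\end{abstract}

\maketitle

\section{Introduction}

We study when a cap on emissions determines a single long-run state of a competitive industry, and whether an industry that starts elsewhere gets there.

A cap is imposed on firms that were built for a different policy. Their technologies adjust slowly, because both entry and abatement involve sunk costs. A steady state describes the effect of the cap only if this adjustment leads to it.

\citet{DF} proposed a model of carbon pricing in the tradition of \citet{H92}. Polluting firms face idiosyncratic shocks and hold an option to become carbon neutral. Free entry determines the carbon price, and the cap determines the size of the industry. Their main result, Proposition 4.2, states that there is a unique stationary equilibrium. It requires the shock to be a one-dimensional diffusion, and it requires a single-crossing condition (their Assumption 3.1) that makes a threshold rule optimal. Equilibria in which the price or the entry rate vary over time are not considered. We improve this result in three steps.

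First, we remove the single-crossing condition and the diffusion structure. The shock may be multidimensional, have jumps, or fail to be Markov, subject to the integrability and continuity conditions of Appendix \ref{app:ass}. Let $V(p)$ be the value of an entrant at a constant carbon price $p$. Theorem \ref{thm:stat} shows that there is exactly one stationary equilibrium if and only if the entry cost lies in $(V(\infty),V(0))$ and avoids a countable set, which we identify. This set is empty in the setting of \citet{DF}. Without single crossing it can be nonempty even for Brownian shocks.

Second, we let the industry start from any distribution of firms and face any deterministic path of positive caps, subject to integrability. Here we assume that emissions are proportional to the marginal loss from the carbon price and strictly decreasing in that price. Theorem \ref{thm:dyn} shows that an equilibrium exists if the entry cost exceeds $V(\infty)$, and that its price path is unique. No equilibrium exists if the entry cost is below $V(\infty)$.

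Third, and this is the main contribution, Theorem \ref{thm:conv} gives conditions for global convergence when the cap is eventually constant and the entry cost lies in $(V(\infty),V(0))$. The expected emissions of an entering cohort must decline with age at a rate $\delta>0$ under every undominated investment rule, and those of the initial incumbents must satisfy a growth bound. In every equilibrium, the carbon price then \emph{equals} its stationary value after a finite time. If the stationary equilibrium is unique, the distribution of firms converges to it in total variation at rate $\delta$. No closeness to the steady state is assumed. For the Brownian case study of \citet{DF}, we derive the decline condition from explicit inequalities, which hold for their base case technology at every interest rate.

Let us place these results in the literature. For the discrete-time entry-exit model with unbounded productivity, \citet{SS} show that a stationary equilibrium exists, and is unique, exactly when expected lifetime output is finite. They also represent the stationary distribution as an occupation measure, as we do. Their shock is one-dimensional and monotone, and ties in the exit decision are resolved by convention. Theorem \ref{thm:stat} assumes the analogous finiteness and needs neither monotonicity nor a tie-breaking convention.

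Constructing a competitive path by maximizing surplus goes back to \citet{LP}. It was applied to entry and exit in discrete time by \citet{J82} and \citet{H90}. In continuous time, \citet{ADT} prove existence and price uniqueness for an entry and exit game, using the relaxed stopping rules of \citet{BDT}. Their horizon and their pool of potential entrants are finite. In Theorem \ref{thm:dyn} both are infinite, and entry may come in lumps.

Closest to Theorem \ref{thm:conv} is the work of \citet{HNS}. They study discrete-time equilibria in which entry stays positive, so that the price is constant from the outset and entry solves a renewal equation. We use the same kind of equation. From a general initial distribution, however, it may call for negative entry. The price must then move, and all investment rules move with it. To our knowledge, convergence from such initial conditions has not been established for this model.

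Our method avoids solving for the transition. We take an arbitrary equilibrium and replace all cohorts that enter after a suitable date by cohorts that follow the stationary rule. Their sizes are chosen to fill the part of the cap that older firms leave unused at the stationary price. The decline condition makes these sizes nonnegative. A saddle-point inequality then shows that the replacement does not change the price path, which identifies that path.

Section \ref{sec:model} sets up the model, Section \ref{sec:firm} treats the single firm, and Section \ref{sec:eq} states the equilibrium results. Section \ref{sec:case} contains the case study and Section \ref{sec:concl} concludes. Proofs are in the appendices.

\section{The Model}\label{sec:model}

Time is continuous. Firms discount at rate $r>0$ and die at an independent exponential time with parameter $\eta>0$. We put $q:=r+\eta$ and write $\langle\nu,f\rangle:=\int f\,d\nu$. The technical Assumption \ref{ass:tech} is in force throughout.

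\subsection*{Firms}
The technology of a firm of age $a$ is $Z_a$, and the firm is forced to exit at a stopping time $\gamma\le\infty$. The process $Z$ takes values in a Polish space $S$, and is adapted and right-continuous on $[0,\gamma)$. The filtered probability space satisfies the usual conditions, and $L^1(\PP)$ is separable. An entrant pays $c_e>0$ and then draws $Z_0$ from a law $\xi$. At carbon price $p$, a polluting firm earns $\pi(z,p)>0$ and emits $e(z,p)>0$ per unit of time. Profit is strictly decreasing in $p$.

\subsection*{Adoption of the Green Technology}
A firm that adopts in state $z$ receives the net value $g(z)$ and stops polluting. In \citet{DF}, $S=(0,\infty)$, $Z$ is a diffusion with generator $\mathcal L$, and $\gamma$ is its hitting time of zero. There $g=\Phi_2-c$, where $\Phi_2$ is the present value of green profits and $c$ is the investment cost. Their primitives may depend on the cap through a damage factor, which we hold fixed.

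We allow identical firms to act differently. A \emph{rule} is an adapted, right-continuous, nonincreasing process $x$ with values in $[0,1]$ and $x_a=0$ for $a\ge\gamma$. Given the shocks, $x_a$ is the probability of not having adopted or been forced out by age $a$. Let $\X$ be the set of rules. We identify a stopping time $\tau\le\gamma$ with the rule $\one_{\{a<\tau\}}$. Every rule is a mixture of these:
\begin{equation}\label{eq:mix}
x_a=\int_0^1\one_{\{a<\tau^x_u\}}\,du,\qquad \tau^x_u:=\inf\{a\ge0:x_a\le u\}.
\end{equation}
Put $G_a:=\ee^{-qa}g^+(Z_a)\one_{\{a<\gamma\}}$ and $G_\infty:=0$. With $x_{0-}:=1$, define the affine functional
\[
\Gamma(x):=\int_0^1\E[G_{\tau^x_u}]\,du=\E\int_{[0,\infty)}G_a\,d(-x_a).
\]
A \emph{price path} is a Borel function $\bp=(p_t)_{t\ge0}$ with values in $[0,\infty)$. A firm that enters at date $s$ and uses the rule $x$ earns
\[
J(s,x;\bp):=\E\int_0^\infty \ee^{-qa}x_a\,\pi(Z_a,p_{s+a})\,da+\Gamma(x).
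\]
Using $g^+$ instead of $g$ changes neither values nor optimal rules, by Lemma \ref{lem:rules}(ii).

For a constant price $p>0$ we write $J(x;p)$. We let $V(p):=\sup_{x\in\X}J(x;p)$ and denote the set of maximizers by $\X^*(p)$. The limits of $V$ at zero and at infinity are $V(0)\le\infty$ and $V(\infty)$. The expected lifetime emissions of an entrant are
\[
\mathcal E(x,p):=\E\int_0^\infty \ee^{-\eta a}x_a\,e(Z_a,p)\,da .
\]

\subsection*{Stationary Equilibria}
In a steady state, the distribution of polluting firms is the sum of the survivors of all past cohorts.

\begin{definition}\label{def:stat}
Given a cap $E_{\max}>0$, a \emph{stationary equilibrium} consists of a price $p>0$, a rule $x\in\X^*(p)$, an entry rate $N>0$ and a measure $\nu$ on $S$ such that
\begin{equation}\label{eq:stat}
V(p)=c_e,\qquad \langle\nu,e(\cdot,p)\rangle=E_{\max},\qquad
\nu(B)=N\,\E\int_0^\infty \ee^{-\eta a}x_a\one_B(Z_a)\,da .
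\end{equation}
\end{definition}

For a diffusion stopped at a threshold $b$, the last formula is the Green function solution of the stationary forward equation on $(0,b)$, with source $N\xi$ and killing rate $\eta$. We thus recover the notion of \citet{DF}.

\subsection*{Equilibria Outside the Steady State}
At date zero there is a finite measure $\nu^0$ of incumbents, with mass $n_0\ge0$. They are described in the same way as entrants, on their own filtered space and with initial law $\nu^0/n_0$. We write $\E^0$, $\X^0$, $\Gamma^0$ and $J^0(y;\bp)$ for the corresponding objects. If $n_0=0$, all terms and conditions concerning incumbents are omitted. The cap at date $t$ is $E_t>0$, and permits cannot be banked.

An \emph{allocation} $\bm=(y,M)$ consists of a rule $y\in\X^0$ and a Borel measure $M$ on $[0,\infty)\times\X$ with $\int \ee^{-rs}M(ds,dx)<\infty$. The topology of $\X$ is given in Lemma \ref{lem:rules}. The measure $M$ records when firms enter and which rule they use. The entry measure is $N(ds):=M(ds\times\X)$, and the distribution $\nu_t$ of polluting firms is given by
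\begin{equation}\label{eq:nut}
\langle\nu_t,f\rangle=n_0\ee^{-\eta t}\,\E^0[y_tf(Z_t)]+\int_{[0,t]\times\X}\ee^{-\eta(t-s)}\,\E[x_{t-s}f(Z_{t-s})]\,M(ds,dx).
\end{equation}

\begin{definition}\label{def:dyn}
An \emph{equilibrium} is a price path $\bp$ and an allocation $(y,M)$ such that:
\begin{itemize}
\item[(a)] $y$ maximizes $J^0(\cdot\,;\bp)$;
\item[(b)] $J(s,x;\bp)\le c_e$ for all $(s,x)$, with equality $M$-a.e.;
\item[(c)] for a.e.\ $t$, $\langle\nu_t,e(\cdot,p_t)\rangle\le E_t$, with equality if $p_t>0$.
\end{itemize}
\end{definition}

\section{The Investment Problem of a Single Firm}\label{sec:firm}

Without single crossing, the adoption region need not be a half-line. We replace its explicit description by compactness and an order property. Call a stopping time $\tau\le\gamma$ \emph{undominated} if $g(Z_\tau)>0$ a.s.\ on $\{\tau<\gamma\}$. The next two results are proved in Appendix \ref{app:firm}.

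\begin{lemma}\label{lem:rules}
(i) In the weak$^*$ topology of $L^\infty(\PP\otimes da)$, the convex set $\X$ is compact and metrizable, and $\Gamma$ is continuous.

(ii) If $x$ maximizes $J(s,\cdot\,;\bp)$ with a finite value, then $\tau^x_u$ is optimal and undominated for a.e.\ $u$.
\end{lemma}

\begin{theorem}\label{thm:firm}
(i) For every $p>0$, $\X^*(p)$ is convex and contains a stopping time. The function $V$ is continuous and nonincreasing, and $V(\infty)\ge\Gamma(0)$. If $V(p)=V(p')$ for some $p<p'$, then $V(p)=V(\infty)=\Gamma(0)$.

(ii) If $p<p'$, $x\in\X^*(p)$ and $x'\in\X^*(p')$, then $x'\le x$.

(iii) The set $\K:=\{p>0:\X^*(p)\text{ has more than one element}\}$ is at most countable. If $p\in\K$, then $\X^*(p)$ contains two distinct ordered rules.
\end{theorem}

Here $\Gamma(0)$ is the payoff from stopping at once. Part (ii) says that a higher carbon price never delays adoption, along any path of shocks.

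\begin{remark}[The threshold case]\label{rem:thr}
Let $Z$ be a nondegenerate diffusion on $(0,\infty)$ and let $g\in C^2$. Fix $p>0$, let $v(z)$ be the value of a firm in state $z$, and put $h:=\pi(\cdot,p)+(\mathcal L-q)g$. Suppose that, for some $b\in(0,\infty]$,
\begin{equation}\label{eq:thr}
v>g\ \text{ on }(0,b),\qquad v=g\ \text{ and }\ h<0\ \text{ on }(b,\infty).
\end{equation}
Let $\tau_b:=\inf\{a:Z_a\ge b\}$. Then $\tau_b\wedge\gamma$ is the only optimal rule, for every initial law with finite value.

Indeed, an optimal stopping time $\tau$ satisfies $v(Z_\tau)=g(Z_\tau)$ on $\{\tau<\gamma\}$, so $\tau\ge\tau_b\wedge\gamma$. Moreover, the supermartingale $\ee^{-qa}v(Z_a)\one_{\{a<\gamma\}}+\int_0^{a\wedge\gamma}\ee^{-qu}\pi(Z_u,p)\,du$ is a martingale up to $\tau$. Its drift is strictly negative while $Z>b$, and $Z$ enters $(b,\infty)$ immediately after $\tau_b$. Hence $\tau\le\tau_b$. Lemma \ref{lem:rules}(ii) extends the conclusion to all rules.

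Condition \eqref{eq:thr} is the form of the solution obtained in \citet[Theorem 3.2]{DF}. In their setting, therefore, $\K=\emptyset$.
\end{remark}

\section{Market Equilibrium In and Out of the Steady State}\label{sec:eq}

\subsection*{Existence and Uniqueness of a Stationary Equilibrium}
The following theorem is proved in Appendix \ref{app:eq}.

\begin{theorem}\label{thm:stat}
Fix a cap $E_{\max}>0$.

(i) If $V(\infty)<c_e<V(0)$, then $V(p)=c_e$ has a unique solution $p^*>0$. The stationary equilibria are exactly the tuples $(p^*,x,N,\nu)$ with $x\in\X^*(p^*)$, $N=E_{\max}/\mathcal E(x,p^*)$, and $\nu$ as in \eqref{eq:stat}.

(ii) There is exactly one stationary equilibrium if and only if
\[
V(\infty)<c_e<V(0)\qquad\text{and}\qquad p^*\notin\K .
\]
This covers all but countably many $c_e\in(V(\infty),V(0))$. In every other case there is either no stationary equilibrium, or a continuum of them with different entry rates.
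\end{theorem}

When the stationary equilibrium is unique, we denote it by $(p^*,x^*,N^*,\nu^*)$. Together with Remark \ref{rem:thr}, the theorem contains Proposition 4.2 of \citet{DF}. Their Assumption 4.1 also admits $c_e=V(0)$. That case must be excluded if the price is to be positive, and their proof does use the strict inequality.

\begin{example}[The exceptional set can be nonempty]
Let $dZ=\sqrt2\,dW$ before and after adoption, with exit at zero. Let $q=1$ and let $\xi$ have a density. Take $\pi=(1+p)^{-1}$, $e=(1+p)^{-2}$ and green profit $1$, so that $\Phi_2(z)=1-\ee^{-z}$. Let the investment cost be $c=\Phi_2/2+d$, where $d(z)=(z-1)^2/(1+z^2)$.

At $p=1$, never adopting is worth $\Phi_2/2$, while $g=\Phi_2/2-d$. For undominated $\tau$, the strong Markov property gives
\[
J(\tau;1)=\tfrac12\langle\xi,\Phi_2\rangle-\E[\ee^{-\tau}d(Z_\tau);\tau<\gamma].
\]
So it is optimal never to adopt, and also optimal to adopt on first hitting $1$. Stopping at once is not optimal, so Theorem \ref{thm:firm}(i) gives $V(\infty)<V(1)<V(0)$. For $c_e=V(1)$ there is a continuum of stationary equilibria.
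\end{example}

\subsection*{Existence of an Equilibrium and Uniqueness of the Price Path}
Outside the steady state we need a link between profits and emissions. The next assumption is Hotelling's lemma for a firm that chooses its output and pays for its emissions. The constant $\vartheta$ allows for a corporate tax.

\begin{assumption}\label{ass:hot}
The functions $\pi$ and $e$ extend to $p=0$, each $e(z,\cdot)$ is continuous and strictly decreasing on $[0,\infty)$, and for some $\vartheta>0$
\[
\pi(z,p)=\pi(z,0)-\vartheta\int_0^pe(z,u)\,du .
\]
Moreover, the integrability conditions of Assumption \ref{ass:int} hold.
\end{assumption}

We define the Lagrangian and the surplus of an allocation by
\begin{align}
L(\bm,\bp)&:=\vartheta\int_0^\infty \ee^{-rt}p_tE_t\,dt+n_0J^0(y;\bp)+\int \ee^{-rs}\big(J(s,x;\bp)-c_e\big)M(ds,dx),\label{eq:L}\\
\W(\bm)&:=\inf_{\bp}L(\bm,\bp).\notag
\end{align}

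\begin{theorem}\label{thm:dyn}
Let Assumption \ref{ass:hot} hold. If $c_e>V(\infty)$, then an equilibrium exists, all equilibria have the same price at almost every date, and the equilibrium allocations are exactly the maximizers of $\W$. If $c_e<V(\infty)$, there is no equilibrium.
\end{theorem}

\begin{corollary}\label{cor:only}
Let Assumption \ref{ass:hot} hold, with $V(\infty)<c_e<V(0)$ and $E_t\equiv E_{\max}$. Suppose that all firms follow the diffusion of Remark \ref{rem:thr} and that \eqref{eq:thr} holds at $p^*$. If $\nu^0=\nu^*$, then the stationary equilibrium is the only equilibrium in the sense of Definition \ref{def:dyn}.
\end{corollary}

Both results are proved in Appendix \ref{app:eq}.

\subsection*{Global Convergence}
We now suppose that $V(\infty)<c_e<V(0)$ and write $e_*:=e(\cdot,p^*)$.

\begin{assumption}\label{ass:dec}
There are $\delta\in(0,\eta)$ and $K_0,t_0\ge0$ such that $E_t=E_{\max}$ for $t\ge t_0$ and, with $\alpha:=\eta-\delta$, the following hold.
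\begin{itemize}
\item[(i)] For every undominated stopping time $\tau$ of an entrant, $a\mapsto \ee^{-\alpha a}\,\E[e_*(Z_a);a<\tau]$ is finite and nonincreasing on $[0,\infty)$.
\item[(ii)] For every undominated stopping time $\tau$ of an incumbent, $t\mapsto \ee^{-\alpha t}\big(K_0+\E^0[e_*(Z_t);t<\tau]\big)$ is finite and nonincreasing on $[t_0,\infty)$.
\end{itemize}
\end{assumption}

Part (i) says that the emissions of a cohort, evaluated at $p^*$ and net of deaths, decline at least at rate $\delta$. Part (ii) is only a growth bound. For a diffusion with smooth $e_*$ that is integrable under the initial laws, Dynkin's formula shows that $\mathcal Le_*\le\alpha(e_*+K_0)$ implies (ii) and that $\mathcal Le_*\le\alpha e_*$ implies (i). The last inequality is not necessary. It fails near zero in the case study of Section \ref{sec:case}.

The next theorem is our main result. It is proved in Appendix \ref{app:conv}.

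\begin{theorem}\label{thm:conv}
Let $V(\infty)<c_e<V(0)$ and let Assumptions \ref{ass:hot} and \ref{ass:dec} hold. Put
\[
T_0:=\max\Big\{t_0,\ \frac1\eta\log^+\frac{\alpha K_0n_0}{\delta E_{\max}}\Big\}.
\]
Every equilibrium has the following properties.

(i) There is a finite $T\ge T_0$ such that $p_t>p^*$ for a.e.\ $t\in[T_0,T)$ and
\[
p_t=p^*\qquad\text{for a.e. }t\ge T .
\]
If $K_0=t_0=0$, then $T\le\delta^{-1}\log^+\big(\langle\nu^0,e_*\rangle/E_{\max}\big)$.

(ii) If $p^*\notin\K$, there is $C<\infty$ such that, for all $t\ge0$,
\[
\|\nu_t-\nu^*\|_{TV}+|N-N^*ds|([t,t+1])\le C\ee^{-\delta t}.
\]
\end{theorem}

\begin{remark}
The distribution need not converge if $\delta=0$. Let $Z_a=a$, $\gamma=1$, $g=0$, $\pi=\ee^{\eta z}/(1+p)$, $e=\ee^{\eta z}/(1+p)^2$ and $n_0=0$, with a constant cap. At $p^*$, the emissions of a cohort are constant until age one and zero afterwards. Entry of a mass $(1+p^*)^2E_{\max}$ at each integer date is an equilibrium, and $\nu_t$ is periodic and nonconstant. This is a replacement echo of the kind known from vintage capital models \citep{BGL}.
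\end{remark}

\section{The Case Study with Brownian Technology Shocks}\label{sec:case}

We now take the specification of \citet[Section 5]{DF}. Technology follows $dZ=\mu_1dt+\sigma_1dW$ before adoption and $d\overline Z=\mu_2dt+\sigma_2dW$ afterwards, with $\sigma_i>0$ and absorption at zero. The law $\xi$ is uniform on $[\underline z,\overline z]\subset(0,\infty)$. Let $\beta:=1/\epsilon>1$, where $\epsilon$ is their demand parameter. Once capital is optimized out, polluting profit, emissions and green profit are
\[
\pi(z,p)=C_1\Big(\frac{z}{1+\chi pz}\Big)^{\beta-1},\qquad
e(z,p)=C_2\Big(\frac{z}{1+\chi pz}\Big)^{\beta},\qquad
\pi_2(z)=C_3z^{\beta-1},
\]
with positive constants $C_1,C_2,C_3,\chi$. The adoption value is $g=\Phi_2-I$, where $I>0$ is the investment cost net of subsidies and $\Phi_2(z)=\E_z\int_0^\infty \ee^{-qt}\pi_2(\overline Z_t)\,dt$. Note that $\pi_2$ is unbounded, whereas the general theory of \citet{DF} assumes bounded profits.

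\begin{theorem}\label{thm:case}
Let $\int(1+z^{\beta-1})\,\nu^0(dz)<\infty$, and let the cap be positive, bounded, Borel and eventually constant.

(i) Assumptions \ref{ass:tech} and \ref{ass:hot} hold for all parameter values.

(ii) If $(\mu_1,\sigma_1)=(\mu_2,\sigma_2)$ and $C_1\le C_3$, then $\K=\emptyset$.

(iii) Let $V(\infty)<c_e<V(0)$. Suppose that, for some $z_0\in(0,\underline z]$,
\begin{equation}\label{eq:crit}
\Phi_2\le I\ \text{ on }(0,2z_0)\qquad\text{and}\qquad
\alpha:=(\beta+1)\Big(\frac{\mu_1^+}{z_0}+\frac{\beta\sigma_1^2}{2z_0^2}\Big)<\eta .
\end{equation}
Then Assumption \ref{ass:dec} holds with $\delta=\eta-\alpha$.
\end{theorem}

The proof is in Appendix \ref{app:case}. Condition \eqref{eq:crit} involves neither the equilibrium price nor the initial distribution.

\begin{corollary}
Take the base case of \citet[Table 1]{DF}, with any interest rate $r>0$ and any entry cost $c_e\in(V(\infty),V(0))$. From every initial distribution with finite mass and finite first moment, an equilibrium exists. Its price path is unique and equals $p^*$ after a finite time, up to a null set of dates. In every equilibrium, $\|\nu_t-\nu^*\|_{TV}=O(\ee^{-t/80})$.
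\end{corollary}

\begin{proof}
The base case has $\beta=2$, $\mu_i=0.02$, $\sigma_i=0.15$, $\eta=0.04$, $\underline z=5$, $I=100$ and
\[
C_1=C_3=\frac{0.7\cdot0.25\cdot0.3\,\ee^{-0.04}}{0.1+r/0.7}\le0.525 .
\]
Take $z_0=3$. We have $\E_z\overline Z_t\le z+\mu_2t$ and $q\ge0.04$. For $z\le6$, it follows that $\Phi_2(z)\le C_3(z/q+\mu_2/q^2)\le0.525\cdot162.5<100$. Moreover, $\alpha=0.02+0.0075$, so $\delta=1/80$. Now apply Theorems \ref{thm:case}, \ref{thm:dyn} and \ref{thm:conv}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The stationary carbon price does not depend on a threshold structure. For entry costs in $(V(\infty),V(0))$, the only obstacle to a unique steady state is a tie in the adoption decision, and ties occur for at most countably many entry costs. Under Assumptions \ref{ass:hot} and \ref{ass:dec}, the stationary price is also the exact market price after a finite transition, however far away the industry starts.

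Our decline condition is sufficient, and we do not claim that it is necessary. Along a general transition we prove uniqueness of the price, but not of the allocation. Aggregate shocks, banking of permits and damages that vary along the transition remain outside the analysis.

\appendix

\section{Technical Assumptions}\label{app:ass}

\begin{assumption}\label{ass:tech}
(i) The functions $\pi,e:S\times(0,\infty)\to(0,\infty)$ and $g:S\to\mathbb R$ are Borel. Each $e(\cdot,p)$ is continuous, and each $\pi(z,\cdot)$ is continuous and strictly decreasing. For every $p>0$, $\E\int_0^\gamma \ee^{-qa}\pi(Z_a,p)\,da<\infty$.

(ii) $\E[\sup_aG_a+\int_0^\infty G_a\,da]<\infty$, and $\sup_\tau|\E[G_{\tau+h}-G_\tau]|\to0$ as $h\downarrow0$, where $\tau$ ranges over all stopping times.

(iii) $\mathcal E(x,p)<\infty$ for all $p>0$ and $x\in\X^*(p)$.
\end{assumption}

The limit in (ii) follows from dominated convergence if $G$ is continuous on $[0,\infty]$. It also holds if $Z$ is a Feller process with lifetime $\gamma$ and $g^+\in C_0(S)$, by strong continuity of the semigroup. In \citet{DF}, $g$ is continuous, bounded above and negative near zero, which gives (ii). Part (iii) holds there because $e$ is bounded below the threshold.

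\begin{assumption}[Used only outside the steady state]\label{ass:int}
The cap is Borel, with $\int_0^\infty \ee^{-rt}E_t\,dt<\infty$. The variable $\int_0^\gamma \ee^{-qa}\pi(Z_a,0)\,da$ is integrable for entrants and for incumbents. Assumption \ref{ass:tech}(ii) also holds for incumbents.
\end{assumption}

Under Assumption \ref{ass:int}, Lemma \ref{lem:rules} applies to incumbents with the same proof.

\section{Proofs for the Single-Firm Problem}\label{app:firm}

\subsection{Proof of Lemma \ref{lem:rules}}
(i) This is a version of the compactness theorem of \citet{BC}, and we include the short argument. Rules that agree $\PP\otimes da$-a.e.\ are indistinguishable. On $\X$, the weak$^*$ topology is the weak topology of the separable Hilbert space $L^2(\PP\otimes \ee^{-a}da)$. Since $\X$ is bounded and convex, it suffices to show that it is norm closed. If rules $x^n$ converge a.e., then $\bar x:=\limsup_nx^n$ is adapted, nonincreasing and zero from $\gamma$ on. Hence $(\bar x_{a+})_{a\ge0}$ is a rule, and it equals the limit a.e.

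For $h>0$, let
\[
\Gamma_h(x):=\frac1h\int_0^1\!\!\int_0^h\E[G_{\tau^x_u+a}]\,da\,du
=\frac1h\,\E\Big[\int_0^hG_a\,da+\int_0^\infty x_a(G_{a+h}-G_a)\,da\Big].
\]
The last expression is weak$^*$ continuous in $x$. By Assumption \ref{ass:tech}(ii), $\Gamma_h\to\Gamma$ uniformly on $\X$.

(ii) By \eqref{eq:mix}, $J(s,x;\bp)=\int_0^1J(s,\tau^x_u;\bp)\,du$, so almost every $\tau^x_u$ is optimal. Let $\tau$ be optimal and let $A:=\{\tau<\gamma,\ g(Z_\tau)\le0\}$. Replacing $\tau$ by $\gamma$ on $A$ gives a stopping time with the same $G_\tau$ and strictly larger running profit on $A$. Hence $\PP(A)=0$. \qed

\subsection{Proof of Theorem \ref{thm:firm}}
(i) The functional $J(\cdot\,;p)$ is affine and continuous on the compact set $\X$. With Lemma \ref{lem:rules}(ii), this gives the claims on $\X^*(p)$. Clearly $V$ is nonincreasing and $V\ge\Gamma(0)$. Continuity follows by dominated convergence from
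\[
|V(p)-V(p')|\le\E\int_0^\gamma \ee^{-qa}|\pi(Z_a,p)-\pi(Z_a,p')|\,da .
\]
If $p<p'$ and $\X^*(p')$ contains some $x'\ne0$, then $V(p)\ge J(x';p)>J(x';p')=V(p')$. So $V(p)=V(p')$ forces $V(p')=\Gamma(0)\le V(\infty)\le V(p')$.

(ii) We use the lattice argument of \citet{Top}. Both $x\vee x'$ and $x\wedge x'$ are rules, and their sum is $x+x'$. Since $J$ is affine,
\begin{align*}
0&\ge J(x\vee x';p)-J(x;p)=J(x';p)-J(x\wedge x';p)\\
&=\big[J(x';p')-J(x\wedge x';p')\big]+\E\int_0^\infty \ee^{-qa}(x'_a-x_a)^+\big(\pi(Z_a,p)-\pi(Z_a,p')\big)da .
\end{align*}
Both terms in the last line are nonnegative. Hence $(x'-x)^+=0$.

(iii) Let $x\ne x'$ belong to $\X^*(p)$. Since $J(x\vee x';p)+J(x\wedge x';p)=2V(p)$, the distinct ordered rules $x\wedge x'$ and $x\vee x'$ are both optimal. With $\Lambda(x):=\E\int_0^\infty \ee^{-a}x_a\,da$, assign to $p$ the nonempty open interval $(\Lambda(x\wedge x'),\Lambda(x\vee x'))$. By (ii), the intervals assigned to different prices are disjoint. So $\K$ is at most countable. \qed

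\section{Proofs of the Existence and Uniqueness Results}\label{app:eq}

\subsection{Proof of Theorem \ref{thm:stat}}
Let $V(\infty)<c_e<V(0)$. By Theorem \ref{thm:firm}(i), $p^*$ exists and is unique. Since $\Gamma(0)<c_e$, every $x\in\X^*(p^*)$ is nonzero, so $0<\mathcal E(x,p^*)<\infty$. The cap condition reads $N\mathcal E(x,p^*)=E_{\max}$, which proves (i).

If $p^*\notin\K$, the equilibrium is therefore unique. If $p^*\in\K$, two distinct ordered optimal rules have different lifetime emissions. Their convex combinations give a continuum of entry rates.

Now let $c_e\notin(V(\infty),V(0))$, and suppose that $(p,x,N,\nu)$ is a stationary equilibrium. Then $V(p)$ equals $V(0)$ or $V(\infty)$, so it equals $V(p/2)$ or $V(2p)$. Theorem \ref{thm:firm}(i) gives $V(p)=\Gamma(0)$, that is, $0\in\X^*(p)$. Hence $(p,\lambda x,N/\lambda,\nu)$ is a stationary equilibrium for every $\lambda\in(0,1]$. \qed

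\subsection{Proof of Theorem \ref{thm:dyn}}
We first note that the integrand in \eqref{eq:nut} is Borel. For bounded continuous $f$, right-continuity gives $\E[x_af(Z_a)]=\lim_nn\int_a^{a+1/n}\E[x_uf(Z_u)]\,du$, a limit of continuous functions of $(a,x)$. A monotone class argument covers all Borel $f\ge0$.

In Steps 1--4 we assume $c_e>V(\infty)$.

\smallskip
\emph{Step 1: the clearing price of an allocation.} For an allocation $\bm$, put
\[
H_t(p):=\langle\nu_t,\pi(\cdot,p)\rangle+\vartheta pE_t,\qquad Q_t(p):=\langle\nu_t,e(\cdot,p)\rangle .
\]
By Tonelli's theorem,
\begin{equation}\label{eq:LH}
L(\bm,\bp)=\int_0^\infty \ee^{-rt}H_t(p_t)\,dt+n_0\Gamma^0(y)+\int \ee^{-rs}(\Gamma(x)-c_e)\,M(ds,dx).
\end{equation}
The last two terms are finite, and so is $\int \ee^{-rt}H_t(0)\,dt$.

Fix $t$ with $H_t(0)<\infty$. Assumption \ref{ass:hot} gives $\vartheta p\,e(z,p)\le\pi(z,0)$. So $Q_t$ is finite and continuous on $(0,\infty)$, and it tends to zero at infinity. It is strictly decreasing unless $\nu_t=0$, and $Q_t(0+)=Q_t(0)\le\infty$. Moreover,
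\[
H_t(p)=H_t(0)+\vartheta\int_0^p\big(E_t-Q_t(u)\big)\,du .
\]
Hence $P_t(\bm):=\inf\{p>0:Q_t(p)\le E_t\}$ is the only price satisfying (c) at date $t$, and it is the only minimizer of $H_t$. It is measurable in $t$, and we set it to zero on the null set where $H_t(0)=\infty$. By \eqref{eq:LH},
\begin{equation}\label{eq:min}
L(\bm,\bp)=\W(\bm)\iff \bp=P(\bm)\text{ a.e.}\iff\text{(c) holds}.
\end{equation}
Since $\vartheta P_t(\bm)E_t\le H_t(0)$, the value $L(\bm',P(\bm))$ is finite for every allocation $\bm'$.

\smallskip
\emph{Step 2: $\W$ attains its maximum.} For every price path, $(s,x)\mapsto J(s,x;\bp)$ is bounded and continuous. Indeed, if $s_n\to s$, then $p_{s_n+\cdot}\to p_{s+\cdot}$ locally in measure. By dominated convergence, $\ee^{-qa}\pi(Z_a,p_{s_n+a})\one_{\{a<\gamma\}}$ converges in $L^1(\PP\otimes da)$. It can therefore be paired with a weak$^*$ convergent sequence of rules.

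Choose a constant $\bar p$ with $V(\bar p)<c_e$. For a constant $C$ independent of $\bm$,
\[
\W(\bm)\le L(\bm,\bar p)\le C-\big(c_e-V(\bar p)\big)\int \ee^{-rs}M(ds,dx).
\]
So $\sup\W<\infty$, and along a maximizing sequence $\bm_n=(y_n,M_n)$ the measures $\ee^{-rs}M_n$ have bounded mass. Passing to a subsequence, $y_n\to y$ and $\ee^{-rs}M_n\to \ee^{-rs}M$ vaguely on $[0,\infty)\times\X$, for some allocation $\bm=(y,M)$.

Mass may escape to $s=\infty$. To deal with this, let $\bp^j$ equal $P(\bm)$ on $[0,j)$ and $\bar p$ afterwards. The continuous function $F:=J(\cdot,\cdot\,;\bp^j)-c_e$ is negative for $s\ge j$. So $F^+$ has compact support, and its integrals converge. The integral of $F^-$ is lower semicontinuous under vague convergence. Hence
\[
\sup\W\le\limsup_nL(\bm_n,\bp^j)\le L(\bm,\bp^j).
\]
As $j\to\infty$, the right-hand side tends to $L(\bm,P(\bm))=\W(\bm)$, by \eqref{eq:LH}.

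\smallskip
\emph{Step 3: a maximizer is an equilibrium.} Let $\bm$ maximize $\W$, let $\bp:=P(\bm)$, and let $\bm'$ be any allocation. For $\varepsilon\in(0,1)$, put $\bm^\varepsilon:=(1-\varepsilon)\bm+\varepsilon\bm'$ and $\bp^\varepsilon:=P(\bm^\varepsilon)$. Since $L$ is affine in the allocation,
\[
\W(\bm)\ge L(\bm^\varepsilon,\bp^\varepsilon)\ge(1-\varepsilon)\W(\bm)+\varepsilon L(\bm',\bp^\varepsilon).
\]
Thus $L(\bm',\bp^\varepsilon)\le\W(\bm)$.

For a.e.\ $t$, we have $Q_t(u)>E_t$ if $0<u<p_t$, and $Q_t(u)<E_t$ if $u>p_t$. For fixed $u$, these strict inequalities persist for $\bm^\varepsilon$ when $\varepsilon$ is small. So $p^\varepsilon_t\to p_t$ as $\varepsilon\downarrow0$. Fatou's lemma in \eqref{eq:LH} now gives $L(\bm',\bp)\le\W(\bm)=L(\bm,\bp)$.

Hence $\bm$ maximizes $L(\cdot,\bp)$. Varying $y$ in \eqref{eq:L} gives (a). Adding a point mass to $M$ gives $J(s,x;\bp)\le c_e$ for all $(s,x)$. Comparing with $M'=0$ then gives equality $M$-a.e. Finally, (c) holds by \eqref{eq:min}.

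\smallskip
\emph{Step 4: uniqueness of the price.} Let $(\bp,\bm)$ be an equilibrium. By (a), (b) and \eqref{eq:min}, every allocation $\bm'$ satisfies
\[
\W(\bm')\le L(\bm',\bp)\le L(\bm,\bp)=\W(\bm).
\]
So $\bm$ maximizes $\W$. If $(\bp',\bm')$ is another equilibrium, equality holds throughout. Then \eqref{eq:min} yields $\bp=P(\bm')=\bp'$ a.e.

\smallskip
\emph{Step 5: nonexistence.} Let $x^n\in\X^*(n)$. For any price path,
\[
J(0,x^n;\bp)\ge V(n)-\E\int_0^\gamma \ee^{-qa}\pi(Z_a,0)\one_{\{p_a>n\}}\,da\longrightarrow V(\infty).
\]
So (b) cannot hold if $c_e<V(\infty)$. \qed

\subsection{Proof of Corollary \ref{cor:only}}
Let all firms use $\tau_b\wedge\gamma$ and let entry be $N^*ds$. By the Markov property, $\nu_t=\nu^*$ for all $t$, so this is an equilibrium with price $p^*$. By Theorem \ref{thm:dyn}, every equilibrium has this price. By Remark \ref{rem:thr}, all firms then use $\tau_b\wedge\gamma$.

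Put $k(a):=\ee^{-\eta a}\E[x^*_ae(Z_a,p^*)]$ and $(k*N)(t):=\int_{[0,t]}k(t-s)N(ds)$. Market clearing gives $k*N=k*(N^*ds)$ a.e. On $[r,\infty)$ all the Laplace transforms involved are finite, and that of $k$ is positive. Hence $N=N^*ds$. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Fix an equilibrium $(\bp,\bm)$ with $\bm=(y,M)$, and a rule $x^*\in\X^*(p^*)$. The rules $y$ and $x^*$ are optimal for some price path, and so is $M$-almost every $x$. By Lemma \ref{lem:rules}(ii) and \eqref{eq:mix}, the monotonicity in Assumption \ref{ass:dec} extends to all of them. Finiteness extends too, because $\tau=\gamma$ is undominated.

\smallskip
\emph{Step 1: a renewal measure.} Put
\[
k(a):=\ee^{-\eta a}\,\E[x^*_ae_*(Z_a)],\qquad \tilde k(a):=\ee^{\delta a}k(a).
\]
The function $\tilde k$ is nonincreasing. By Fatou's lemma, $\tilde k(a)\le\tilde k(a+)$, so it is right-continuous. Since $x^*\ne0$, we have $0<\tilde k(0)<\infty$.

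Let $F:=-d\tilde k/\tilde k(0)$, a subprobability measure on $(0,\infty)$, and let $U:=\tilde k(0)^{-1}\sum_{n\ge0}F^{*n}$. The measure $U$ is nonnegative. It is locally finite because $\int \ee^{-a}F(da)<1$. Since $\tilde k(a)=\tilde k(0)(1-F[0,a])$, the series telescopes and gives
\begin{equation}\label{eq:U}
\tilde k*U=1\quad\text{on }[0,\infty).
\end{equation}
Choose $a_0>0$ with $\tilde k(a_0)>0$. Then \eqref{eq:U} gives $U[t,t+a_0]\le1/\tilde k(a_0)$ for all $t\ge0$. Hence
\begin{equation}\label{eq:Ubd}
\sup_{t\ge0}U[t,t+1]<\infty .
\end{equation}

\smallskip
\emph{Step 2: emissions of old firms.} For $t_1\ge t_0$, let $\bm^{t_1}:=(y,M|_{\{s<t_1\}})$. Let $D^{t_1}(t)$ be the emissions of this allocation at date $t$, evaluated at the price $p^*$. For $t\ge t_1$, define
\begin{align*}
A^{t_1}(t)&:=\ee^{\delta t}D^{t_1}(t)+n_0K_0\ee^{-\alpha t}\\
&=n_0\ee^{-\alpha t}\big(K_0+\E^0[y_te_*(Z_t)]\big)+\int_{\{s<t_1\}}\ee^{\delta s}\ee^{-\alpha(t-s)}\,\E[x_{t-s}e_*(Z_{t-s})]\,M(ds,dx).
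\end{align*}
By Assumption \ref{ass:dec}, $A^{t_1}$ is finite, nonnegative and nonincreasing on $[t_1,\infty)$. It is right-continuous by Fatou's lemma, as in Step 1.

\smallskip
\emph{Step 3: replacing the later cohorts.} For $t\ge T_0$, let
\[
\Psi(t):=\ee^{\delta t}\big(E_{\max}-D^{T_0}(t)\big)=E_{\max}\ee^{\delta t}+n_0K_0\ee^{-\alpha t}-A^{T_0}(t).
\]
By the choice of $T_0$, the sum of the first two terms on the right is nondecreasing. So $\Psi$ is nondecreasing and right-continuous, and it tends to infinity. Let
\[
T:=\inf\{t\ge T_0:\Psi(t)\ge0\}<\infty .
\]
If $K_0=t_0=0$, then $T_0=0$ and $A^0(t)\le\langle\nu^0,e_*\rangle$, which gives the stated bound on $T$.

The function $R:=\Psi\one_{[T,\infty)}$ is the distribution function of a nonnegative measure $dR$. So
\[
N'(ds):=\ee^{-\delta s}(U*dR)(ds)
\]
is a nonnegative measure carried by $[T,\infty)$. By \eqref{eq:U},
\[
(k*N')(t)=\ee^{-\delta t}R(t)=\big(E_{\max}-D^{T_0}(t)\big)\one_{\{t\ge T\}} .
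\]
In particular $k*N'\le E_{\max}$, and taking Laplace transforms at $r$ shows that $\int \ee^{-rs}N'(ds)<\infty$.

Let $\bm'$ be the allocation obtained from $\bm^{T_0}$ by adding entry $N'$, with all these entrants using $x^*$. At the price $p^*$, its emissions exceed $E_{\max}$ on $[T_0,T)$ and equal $E_{\max}$ on $[T,\infty)$. Its clearing price $\bp':=P(\bm')$ therefore satisfies
\begin{equation}\label{eq:pprime}
p'_t>p^*\ \text{ a.e. on }[T_0,T),\qquad p'_t=p^*\ \text{ a.e. on }[T,\infty).
\end{equation}

\smallskip
\emph{Step 4: the replacement leaves the price unchanged.} By \eqref{eq:pprime}, $J(s,x;\bp')\le V(p^*)=c_e$ for all $s\ge T_0$ and all $x$. Also, $J(s,x^*;\bp')=c_e$ for $s\ge T$. At the prices $\bp'$, the removed cohorts thus make no profit and the added cohorts break even. By \eqref{eq:L},
\[
\W(\bm)\le L(\bm,\bp')\le L(\bm^{T_0},\bp')=L(\bm',\bp')=\W(\bm')\le\W(\bm).
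\]
The last inequality holds by Theorem \ref{thm:dyn}. So $L(\bm,\bp')=\W(\bm)$, and \eqref{eq:min} gives $\bp'=P(\bm)=\bp$ a.e. With \eqref{eq:pprime}, this proves (i).

\smallskip
\emph{Step 5: convergence of entry.} Let $p^*\notin\K$. By (i) and (b), $M$-almost every firm entering at a date $s\ge T$ uses $x^*$. Market clearing then gives $k*(N|_{[T,\infty)})=E_{\max}-D^T$ a.e.\ on $[T,\infty)$. Define the locally finite signed measure
\[
\Delta(ds):=\ee^{\delta s}\one_{\{s\ge T\}}\big(N(ds)-N^*ds\big).
\]
Since $E_{\max}=N^*\int_0^\infty k(a)\,da$, we obtain $\tilde k*\Delta=R_1$ a.e., where
\[
R_1(t):=\one_{\{t\ge T\}}\Big(N^*\int_0^\infty \ee^{\delta(T-u)}\tilde k(t-T+u)\,du+n_0K_0\ee^{-\alpha t}-A^T(t)\Big).
\]
Each of the three terms in the bracket is bounded, monotone and right-continuous on $[T,\infty)$. So $R_1$ is the distribution function of a finite signed measure $dR_1$.

Convolving with $U$ and using \eqref{eq:U} gives $\Delta[0,t]=(U*dR_1)[0,t]$ for a.e.\ $t$. Hence $\Delta=U*dR_1$, and \eqref{eq:Ubd} yields
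\begin{equation}\label{eq:Delta}
\sup_{t\ge0}|\Delta|[t,t+1]<\infty .
\end{equation}
This is the claimed estimate for $N$ on $[T,\infty)$.

\smallskip
\emph{Step 6: convergence of the distribution.} For $t\ge T$, compare \eqref{eq:nut} with \eqref{eq:stat}. A unit cohort of age $a$ has mass at most $\ee^{-\eta a}$, so
\[
\|\nu_t-\nu^*\|_{TV}\le\Big(n_0+N[0,T)+\frac{N^*}{\eta}\Big)\ee^{-\eta(t-T)}+\ee^{-\delta t}\int_{[T,t]}\ee^{-\alpha(t-s)}|\Delta|(ds).
\]
The last integral is bounded in $t$, by \eqref{eq:Delta} and $\alpha>0$. Enlarging $C$ to cover $t<T$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:case}}\label{app:case}

Throughout, $Z$ is absorbed at zero.

\smallskip
\emph{Proof of (i).} Differentiation gives $\partial_p\pi=-\vartheta e$ with $\vartheta=(\beta-1)\chi C_1/C_2$. The function $e$ is strictly decreasing in $p$, and it is bounded in $z$ for each $p>0$. Both $\pi(z,0)$ and $g^+(z)$ are at most $C(1+z^{\beta-1})$. For entrants and for incumbents, $\E\sup_a\ee^{-qa/2}(1+Z_a^{\beta-1})<\infty$. This gives all the integrability conditions. Finally, $g$ is continuous with $g(0+)=-I<0$, so $G$ is continuous on $[0,\infty]$.

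\smallskip
\emph{Proof of (ii).} Fix $p>0$. Since the two diffusions coincide, $(\mathcal L-q)\Phi_2=-\pi_2$. The function $h$ of Remark \ref{rem:thr} is therefore
\[
h(z)=qI-z^{\beta-1}\big(C_3-C_1(1+\chi pz)^{1-\beta}\big),
\]
which is strictly decreasing on $[0,\infty)$. We have $g(z)=\E_z\int_0^\infty \ee^{-qa}(\pi_2(Z_a)-qI)\,da$, and adoption after absorption is never profitable. The strong Markov property gives
\[
v(z)-g(z)=\sup_\tau\E_z\int_0^\tau \ee^{-qa}h(Z_a)\,da,
\]
where $\tau$ ranges over all stopping times of the Brownian motion. The absorbed process is pathwise nondecreasing in its starting point, so $v-g$ is nonincreasing. It is positive near zero. Hence there is $b\in(0,\infty]$ with $v>g$ on $(0,b)$ and $v=g$ on $(b,\infty)$.

Where $h>0$, waiting briefly is strictly better than adopting. So $h\le0$ on $(b,\infty)$, and strict monotonicity gives $h<0$ there. Thus \eqref{eq:thr} holds, and $p\notin\K$.

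\smallskip
\emph{Proof of (iii).} Write $\mu=\mu_1$, $\sigma=\sigma_1$, $f=e_*$ and
\[
\ell:=\tfrac12\sigma^2f''+\mu f'-\alpha f .
\]
The function $\ell$ is positive near zero. We will show that its positive part is outweighed during each passage through $(0,2z_0)$, where no firm adopts.

\smallskip
\emph{Step 1: Dynkin's formula and the incumbents.} We have $f'(z)=C_2\beta z^{\beta-1}(1+\chi p^*z)^{-\beta-1}$. So $f$ and $f'$ are bounded, and $|\ell(z)|\le C(1+z^{\beta-2}\one_{\{z<1\}})$. On $(0,\infty)$, the law of $Z_a$ has a density bounded by a constant multiple of $a^{-1/2}$. Since $\beta>1$, there is a constant $C'$ such that, for every initial law,
\begin{equation}\label{eq:lbd}
\E[|\ell(Z_a)|;a<\gamma]\le C'(1+a^{-1/2}).
\end{equation}
Let $\tau\le\gamma$ and $s\le t$. On $\{s<\tau\}$, apply It\^o's formula between $s$ and $t\wedge\tau$, localizing away from zero and passing to the limit by \eqref{eq:lbd}. Dropping the nonnegative contribution of $\{s<\tau\le t\}$ gives
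\begin{equation}\label{eq:dynkin}
\ee^{-\alpha t}\E[f(Z_t);t<\tau]-\ee^{-\alpha s}\E[f(Z_s);s<\tau]\le\int_s^t\ee^{-\alpha a}\,\E[\ell(Z_a);a<\tau]\,da .
\end{equation}
The same holds under $\E^0$. With \eqref{eq:lbd}, this proves Assumption \ref{ass:dec}(ii) for $K_0=2C'/\alpha$ and any $t_0\ge1$ from which the cap is constant.

It remains to show that $\E[\ell(Z_a);a<\tau]\le0$ for all $a>0$ and every undominated stopping time $\tau$ of an entrant.

\smallskip
\emph{Step 2: two sign properties of $\ell$.} The functions $f(z)/z^\beta$ and $f'(z)/z^{\beta-1}$ are nonincreasing. Hence $0<f'\le\beta f/z$ and $f''\le\beta(\beta-1)f/z^2$. By the definition of $\alpha$,
\begin{equation}\label{eq:sign1}
\ell\le0\quad\text{on }[z_0,\infty).
\end{equation}
Let $\mu^-:=\max(-\mu,0)$ and $\omega(z):=\exp(\mu^-(z_0-z)/\sigma^2)$. Then $\omega\ge1$ on $(0,z_0]$, and $\omega\equiv1$ if $\mu\ge0$. For $w=\lambda z_0$ with $\lambda\in(0,1)$, integration by parts gives
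\begin{align*}
\int_w^{z_0}\omega\ell\,dz
&=\frac{\sigma^2}{2}\big(f'(z_0)-\omega(w)f'(w)\big)+\int_w^{z_0}\omega\Big(\big(\mu+\tfrac12\mu^-\big)f'-\alpha f\Big)dz\\
&\le\frac{\sigma^2}{2}\big(f'(z_0)-f'(w)\big)+\mu^+\big(f(z_0)-f(w)\big)-\alpha\int_w^{z_0}f\,dz\\
&\le f(z_0)\Big(\frac{\beta\sigma^2}{2z_0}(1-\lambda^{\beta-1})+\mu^+(1-\lambda^\beta)-\frac{\alpha z_0}{\beta+1}(1-\lambda^{\beta+1})\Big).
\end{align*}
Both $1-\lambda^{\beta-1}$ and $1-\lambda^\beta$ are at most $1-\lambda^{\beta+1}$. The definition of $\alpha$ therefore yields
\begin{equation}\label{eq:sign2}
\int_w^{z_0}\omega\ell\,dz\le0\qquad\text{for all }w\in[0,z_0].
\end{equation}

\smallskip
\emph{Step 3: one passage.} Start $Z$ at $z_0$ and let $\rho$ be its exit time from $(0,2z_0)$. We claim that
\[
u(t):=\E_{z_0}[\ell(Z_t);t<\rho]\le0\qquad\text{for all }t\ge0 .
\]
For $t=0$ this is \eqref{eq:sign1}. For $t>0$, Girsanov's theorem shows that the killed process has density
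\[
\exp\Big(\frac{\mu(z-z_0)}{\sigma^2}-\frac{\mu^2t}{2\sigma^2}\Big)\phi_t(z),
\]
where $\phi_t$ is the density of the killed process without drift.

The function $\phi_t$ is symmetric about $z_0$ and nondecreasing on $(0,z_0]$. Indeed, it is the decreasing limit of the densities obtained by killing only at the times $it2^{-n}$. These arise from a Gaussian density centred at $z_0$ by repeated multiplication with $\one_{(0,2z_0)}$ and convolution with centred Gaussians. Both operations preserve symmetry and unimodality about $z_0$.

On $(0,z_0]$, the density of the killed process is thus $\omega$ times a bounded, nonnegative, nondecreasing function. Such a function is a.e.\ a positive mixture of indicators $\one_{(w,z_0]}$. By \eqref{eq:sign2}, the interval $(0,z_0]$ contributes at most zero to $u(t)$. By \eqref{eq:sign1}, so does $(z_0,2z_0)$.

\smallskip
\emph{Step 4: summing over passages.} For an entrant, put $\rho_0:=0$ and
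\[
\varsigma_j:=\inf\{a\ge\rho_{j-1}:Z_a=z_0\},\qquad \rho_j:=\inf\{a\ge\varsigma_j:Z_a\notin(0,2z_0)\}.
\]
Since $Z_0\ge\underline z\ge z_0$, we have $Z_a>z_0$ at every $a<\gamma$ outside the intervals $[\varsigma_j,\rho_j)$. At such ages $\ell(Z_a)\le0$.

By \eqref{eq:crit}, $g\le0$ on $(0,2z_0)$. So an undominated $\tau$ a.s.\ lies in none of these intervals. On $\{\varsigma_j\le a<\rho_j\}$, the event $\{a<\tau\}$ therefore coincides with $\{\varsigma_j<\tau\}$, which is known at time $\varsigma_j$. By \eqref{eq:lbd} we may sum over $j$, and the strong Markov property gives
\[
\E[\ell(Z_a);a<\tau]\le\sum_{j\ge1}\E\big[u(a-\varsigma_j);\ \varsigma_j\le a,\ \varsigma_j<\tau\big]\le0 .
\]
With \eqref{eq:dynkin}, this proves Assumption \ref{ass:dec}(i). \qed

\end{document}
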